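\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}

\title{\bf A SHORT PROOF OF CONSISTENCY FOR THE S-ESTIMATOR IN A CHANGE-POINT MODEL WITH LONG MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ciuperca's theorem that the S-estimator is strongly consistent in a two-phase linear regression with long-memory Gaussian errors and regressors. The proof uses only monotonicity and the ergodic theorem. It treats the coefficients, the change-point and the scale together, under weaker assumptions than the original. Two further short arguments give the convergence rates and show that some of the rates originally announced cannot hold. In particular, the change-point estimator has rate exactly $n^{-1}$.
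\end{abstract}

\section{Introduction}

The observations studied here follow a linear regression whose coefficient changes once:
\begin{equation}\label{model}
Y_t=X_t\beta_1^0\,\mathbf 1_{t\le[n\pi^0]}+X_t\beta_2^0\,\mathbf 1_{t>[n\pi^0]}+\varepsilon_t,\qquad t=1,\dots,n.
\end{equation}
The regressor $X_t$ is a row vector of dimension $d$. The coefficients $\beta_1^0\ne\beta_2^0$ lie in a compact set $\Upsilon\subset\R^d$, and $0<\pi^0<1$. One wishes to estimate $\xi^0=(\beta_1^0,\beta_2^0,\pi^0)$ and the standard deviation $\sigma_0$ of the errors. The S-method of Rousseeuw and Yohai \cite{RY} does so by minimising a robust scale $s_n(\xi)$ of the residuals.

Without a change-point, S-estimators were analysed by Davies \cite{D} for independent errors and by Lin, Li and Chen \cite{LLC} for long-memory errors. Fasano et al.\ \cite{FMSY} obtained strong consistency for ergodic data from the weak continuity of the S-functional. With a change-point, Fiteni \cite{F} studied the related $\tau$-estimators under near-epoch dependence. Lavielle \cite{L} and Ben Hariz et al.\ \cite{BWZ} proved, for other estimators, that the change-point rate $n^{-1}$ persists under long memory.

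The S-estimator in model (\ref{model}) with long memory was studied by Ciuperca \cite{C}. Her principal theorem, on which her other results depend, is its strong consistency \cite[Theorem 3.1]{C}. Her proof, the only one we know, differentiates the implicit function $s_n$, controls it through three lemmas, expands six sums and ends with an argument of Huber. The scale is treated separately, using \cite{LLC} and two more assumptions.

We prove that theorem in full, together with the consistency of the scale, from two observations. First, the inequality $s_n(\xi)\ge s$ is a statement about an ordinary average at the fixed scale $s$. Second, a residual computed with a wrong coefficient is again centred Gaussian, with a larger variance. No derivative or expansion is needed, and no earlier result on S-estimators is used. The devices themselves are classical. Trapping the root of a monotone equation goes back at least to Huber \cite{H}, and arguing through limit points is as in Jennrich \cite{J}. Reading an S-estimator as an M-estimator at a fixed scale is standard; see \cite[(2.11)]{FMSY}.

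The remaining statements of \cite{C}, Theorems 3.2--3.4, need correction. They are stated under an assumption which no admissible function satisfies, and they are partly false once it is removed. This applies in particular to the announced change-point rate faster than $n^{-1}$. We prove corrected versions and disprove the original ones.

Section 2 sets out the assumptions and defines the estimator. The results are stated in Section 3 and proved in Section 4, with the help of three elementary lemmas placed in Section 5.

\section{Notation and assumptions}

We make one assumption on the loss function and one on the data.

\medskip\noindent
{\bf (R)} The function $\rho:\R\to[0,1]$ is even, Lipschitz, nondecreasing on $[0,\infty)$ and not identically zero, and $\rho(0)=0$.

\medskip\noindent
{\bf (A)} The sequences $(X_t)_{t\in\Z}$ and $(\varepsilon_t)_{t\in\Z}$ are centred, stationary, Gaussian and independent of each other. Their covariances $\Gamma(t)=\E[X_0^TX_t]$ and $\gamma(t)=\E[\varepsilon_0\varepsilon_t]$ tend to $0$ as $t\to\infty$. Moreover, $\Gamma(0)$ is positive definite and $\gamma(0)=\sigma_0^2>0$.

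\medskip
Both follow from the assumptions of \cite{C}. There $\rho$ is even, of class $C^1$, zero at $0$, increasing on $[0,c)$ and constant on $[c,\infty)$, which gives (R). The covariances are, for $t\ge1$,
\begin{equation}\label{LM}
\gamma(t)=t^{-\alpha}L(t),\qquad
\Gamma(t)=\mathcal L(t)^T\operatorname{diag}(t^{-\theta_1},\dots,t^{-\theta_d})\,\mathcal L(t),
\end{equation}
with $\alpha,\theta_i\in(0,1)$, $L$ positive and slowly varying, and $\mathcal L(t)$ orthogonal. They tend to $0$. Also $b^T\Gamma(0)b\ge b^T\Gamma(1)b>0$ for $b\neq0$, by the Cauchy--Schwarz inequality. Hence (A) holds.

\begin{remark}
The theorems of \cite{C} also assume a condition (H1): the derivative $\psi=\rho'$ satisfies $\psi'>0$ on $(0,c)$. The other conditions on $\rho$ give $\psi(0)=\psi(c)=0$, so (H1) contradicts Rolle's theorem. We never use (H1), and we read all statements of \cite{C} with it deleted, since they are otherwise empty.
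\end{remark}

Put
\[
\nu_t=\varepsilon_t/\sigma_0,\qquad Z_t=(\nu_t,X_t),\qquad G(v)=\E[\rho(v\nu_1)],\qquad K=G(1)>0.
\]
Let $r_t(\beta)=Y_t-X_t\beta$. For $\xi=(\beta_1,\beta_2,\pi)$ in the compact set $\Xi=\Upsilon\times\Upsilon\times[0,1]$ and for $s>0$, define
\[
Q_n(\xi,s)=\frac1n\sum_{t=1}^{[n\pi]}\rho\Big(\frac{r_t(\beta_1)}{s}\Big)+\frac1n\sum_{t=[n\pi]+1}^{n}\rho\Big(\frac{r_t(\beta_2)}{s}\Big).
\]
The scale $s_n(\xi)$ is the largest solution $s$ of $Q_n(\xi,s)=K$, and is $0$ if there is no solution. The function $Q_n(\xi,\cdot)$ is continuous, nonincreasing and tends to $0$ at infinity. Therefore, for all $s>0$,
\begin{equation}\label{key}
s_n(\xi)\ge s\quad\Longleftrightarrow\quad Q_n(\xi,s)\ge K .
\end{equation}

For a given $\pi$, let $(\tilde\beta_{1n}(\pi),\tilde\beta_{2n}(\pi))$ minimise $s_n(\cdot,\cdot,\pi)$, and let $\tilde s_n(\pi)$ be the minimum. Minimising over $\pi$ as well gives the S-estimators
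\[
\hat\xi_n=(\hat\beta_{1n},\hat\beta_{2n},\hat\pi_n)\in\arg\min_{\xi\in\Xi}s_n(\xi),\qquad \hat\sigma_n=s_n(\hat\xi_n).
\]
As in \cite{C}, the minima are taken to be attained (see Remark \ref{exist}). Our results hold for every measurable choice of minimisers.

Only the rates of the coefficients and of the scale require smoothness:

\medskip\noindent
{\bf (S)} $\rho$ is twice differentiable and, with $\psi=\rho'$, the function $\psi'$ is Lipschitz.

\medskip\noindent
This is weaker than (H2) of \cite{C}. The biweight $\rho(x)=1-(1-x^2/c^2)_+^3$ satisfies (R) and (S). Under these two conditions, $x\psi(x)$ is continuous, nonnegative and not identically zero. Gaussian integration by parts then gives
\begin{equation}\label{lambda}
\lambda:=\E[\nu_1\psi(\nu_1)]=\E[\psi'(\nu_1)]=\E[(\nu_1^2-1)\rho(\nu_1)]>0 .
\end{equation}
We write $\|\cdot\|$ for Euclidean and operator norms, and $C$ for constants independent of $n$.

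\section{Asymptotic behaviour}

The main result says that a sequence of parameters is consistent exactly when its residual scale is asymptotically no larger than $\sigma_0$. It contains Theorem 3.1 and Corollary 3.1 of \cite{C}.

\begin{theorem}\label{T1}
Assume (R) and (A). On an event of probability one, the following are equivalent for every sequence $(\xi_n)$ in $\Xi$:
\[
\text{(a) }\ \limsup_n s_n(\xi_n)\le\sigma_0;\qquad
\text{(b) }\ \xi_n\to\xi^0;\qquad
\text{(c) }\ s_n(\xi_n)\to\sigma_0 .
\]
In particular, $\hat\xi_n\to\xi^0$ and $\hat\sigma_n\to\sigma_0$ almost surely.
\end{theorem}

\begin{corollary}\label{C1}
Assume (R) and (A). Almost surely, for every sequence $(\pi_n)$ in $[0,1]$, we have $\tilde s_n(\pi_n)\to\sigma_0$ if and only if $\pi_n\to\pi^0$. In that case $\tilde\beta_{jn}(\pi_n)\to\beta_j^0$ for $j=1,2$.
\end{corollary}

Theorems 3.2 and 3.3 of \cite{C} assert that $\tilde s_n(\pi)\to\sigma_0$ also for fixed $\pi\ne\pi^0$. The corollary shows that this fails for every such $\pi$.

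We turn to the rates, beginning with the change-point.

\begin{theorem}\label{T2}
Under (R) and (A), $\hat\pi_n-\pi^0=\OP(n^{-1})$. This rate is exact: $n(\hat\pi_n-\pi^0)$ does not tend to $0$ in probability, and $\limsup_n\Pb\big([n\hat\pi_n]=[n\pi^0]\big)<1$.
\end{theorem}

Theorem 3.4 of \cite{C} announces the rate $n^{-1-k}\tilde L(n)$, with $k>0$ and $\tilde L$ slowly varying. It therefore fails at every true parameter value. The upper bound in Theorem \ref{T2} agrees with \cite{BWZ,L}, and needs neither a maximal inequality nor a rate of decay for the covariances.

For the other parameters, define $v_n>0$ by
\[
v_n^2=\frac1n\sum_{t=0}^{n-1}|\gamma(t)|\big(|\gamma(t)|+\|\Gamma(t)\|\big).
\]
Under (A) we have $v_n\to0$ and $v_n^2\ge\sigma_0^4/n$. In case (\ref{LM}), put $k=\min\{\alpha,\ (\alpha+\min_i\theta_i)/2\}$. This is the exponent $k$ of \cite{C}, because (\ref{lambda}) shows that the Hermite rank of $\rho-K$ is always $2$.

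\begin{theorem}\label{T3}
Under (R), (A) and (S),
\[
\|\hat\beta_{1n}-\beta_1^0\|+\|\hat\beta_{2n}-\beta_2^0\|+|\hat\sigma_n-\sigma_0|=\OP(v_n).
\]
If (\ref{LM}) holds and $k\le1/2$, then $v_n=O(n^{-k}\tilde L(n))$ with $\tilde L$ slowly varying. If (\ref{LM}) holds and $k>1/2$, then $v_n=O(n^{-1/2})$ and $\sqrt n(\hat\sigma_n-\sigma_0)$ has a nondegenerate normal limit. The same statements hold for $\tilde\beta_{1n}(\pi^0)$, $\tilde\beta_{2n}(\pi^0)$ and $\tilde s_n(\pi^0)$.
\end{theorem}

Thus the rate in \cite[Theorem 3.3]{C} is valid at the true and at the estimated change-point when $k\le1/2$. For $k>1/2$ that statement fails even at $\pi=\pi^0$.

\section{Proofs of Theorems}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
We work on the event of Lemma \ref{L1}. Write $I_1(\pi)=(0,\pi]$ and $I_2(\pi)=(\pi,1]$. When $t/n\in I_i(\pi)\cap I_j(\pi^0)$, the residual used in $Q_n(\xi,s)$ is $\varepsilon_t+X_t(\beta_j^0-\beta_i)$. This is a linear form in $Z_t$, and it is centred Gaussian with variance
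\[
\sigma_{ij}^2=\sigma_0^2+(\beta_j^0-\beta_i)^T\,\Gamma(0)\,(\beta_j^0-\beta_i).
\]
Let $p_{ij}$ be the length of $I_i(\pi)\cap I_j(\pi^0)$, so that $\sum p_{ij}=1$. Applying Lemma \ref{L1} to these four intervals gives, for every $s>0$,
\begin{equation}\label{lim}
\xi_n\to\xi\quad\Longrightarrow\quad Q_n(\xi_n,s)\to Q(\xi,s):=\sum_{i,j=1}^2p_{ij}\,G(\sigma_{ij}/s).
\end{equation}
This also holds along subsequences, since the missing terms can be set equal to $\xi$. By Lemma \ref{L2}, $G$ is continuous and strictly increasing.

(b)$\Rightarrow$(c). The limit $Q(\xi^0,s)=G(\sigma_0/s)$ is greater than $K$ for $s<\sigma_0$ and less than $K$ for $s>\sigma_0$. By (\ref{key}) and (\ref{lim}), eventually $s_n(\xi_n)\ge s$ in the first case and $s_n(\xi_n)<s$ in the second.

(c)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(b). Let $\xi=(\beta_1,\beta_2,\pi)$ be a limit point of $(\xi_n)$. For $s>\sigma_0$, (a) and (\ref{key}) give $Q_n(\xi_n,s)<K$ eventually, so $Q(\xi,s)\le K$. Letting $s\downarrow\sigma_0$, we get
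\[
\sum_{i,j}p_{ij}\,G(\sigma_{ij}/\sigma_0)\le G(1).
\]
But $\sigma_{ij}\ge\sigma_0$, with equality only if $\beta_i=\beta_j^0$. Hence $\beta_i=\beta_j^0$ whenever $p_{ij}>0$. If $\pi\ne\pi^0$, then $p_{i1}$ and $p_{i2}$ are both positive for some $i$, which contradicts $\beta_1^0\ne\beta_2^0$. So $\pi=\pi^0$. Then $p_{11},p_{22}>0$, and $\xi=\xi^0$. Since $\Xi$ is compact, (b) follows.

Finally, $s_n(\hat\xi_n)\le s_n(\xi^0)$, and $s_n(\xi^0)\to\sigma_0$ by (b)$\Rightarrow$(c). Thus $(\hat\xi_n)$ satisfies (a), and therefore (b) and (c).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C1}]
Apply Theorem \ref{T1} to $\xi_n=(\tilde\beta_{1n}(\pi_n),\tilde\beta_{2n}(\pi_n),\pi_n)$. It only remains to see that $\pi_n\to\pi^0$ implies (a). This holds because $\tilde s_n(\pi_n)\le s_n(\beta_1^0,\beta_2^0,\pi_n)\to\sigma_0$.
\end{proof}

\begin{remark}\label{exist}
Suppose that $\rho$ is strictly increasing on $[0,c]$ and constant beyond. Then almost surely the estimators exist for large $n$. Indeed, $Q(\xi,\sigma_0/2)\ge G(2)>K$, so by (\ref{lim}) and compactness, eventually $Q_n(\xi,\sigma_0/2)>K$ for all $\xi$. The equation $Q_n(\xi,s)=K$ then has a solution. Two solutions $s<s'$ would force each residual to be $0$ or at least $cs'$ in modulus, giving $Q_n(\xi,\cdot)\le K$ everywhere. So the solution is unique, and hence continuous in $(\beta_1,\beta_2)$. As $[n\pi]$ takes finitely many values, the minima are attained.
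\end{remark}

\begin{remark}
The proof extends beyond the Gaussian case. Let $(Z_t)$ be stationary, ergodic and integrable, with $\Pb(X_1b=0)<1$ for $b\ne0$. Let $\nu_1$ be independent of $X_1$ and have an even density, strictly decreasing on $[0,\infty)$. In (\ref{lim}), replace $G(\sigma_{ij}/s)$ by $\E[\rho((\varepsilon_1+X_1(\beta_j^0-\beta_i))/s)]$. At $s=\sigma_0$ this still exceeds $K$ when $\beta_i\ne\beta_j^0$, because for $h\ne0$
\[
\E[\rho(\nu_1+h)]=\int_0^\infty\Pb(|\nu_1+h|>x)\,d\rho(x)>\int_0^\infty\Pb(|\nu_1|>x)\,d\rho(x)=K .
\]
This is the usual unimodality argument; compare \cite[Theorem 1]{FMSY}. Nothing else changes. In particular, Theorem \ref{T1} holds for the nondegenerate i.i.d.\ regressors mentioned in \cite[Remarks 3.1 and 3.3]{C}.
\end{remark}

In the next two proofs we write $m=[n\pi^0]$ and $\hat m=[n\hat\pi_n]$. By Theorem \ref{T1}, almost surely $\hat\sigma_n>0$ for large $n$, and then (\ref{key}) gives
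\begin{equation}\label{basic}
Q_n(\hat\xi_n,\hat\sigma_n)=K\le Q_n(\xi,\hat\sigma_n)\qquad\text{for all }\xi\in\Xi .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
By (\ref{basic}), $\hat m$ minimises $l\mapsto\sum_{t=1}^lD_{n,t}$ on $\{0,\dots,n\}$, where
\[
D_{n,t}=\rho\big(r_t(\hat\beta_{1n})/\hat\sigma_n\big)-\rho\big(r_t(\hat\beta_{2n})/\hat\sigma_n\big).
\]
Put $\Delta=(\beta_2^0-\beta_1^0)/\sigma_0$ and $D_t^\pm=\rho(\nu_t\pm X_t\Delta)-\rho(\nu_t)$. Lemma \ref{L2} gives $\E[D_t^\pm]>0$. By Theorem \ref{T1} and the Lipschitz property, there are random variables $\eta_n\to0$ a.s.\ such that
\begin{equation}\label{approx}
|D_{n,t}-D_t^+|\le\eta_n\|Z_t\|\quad(m<t\le n),\qquad
|D_{n,t}+D_t^-|\le\eta_n\|Z_t\|\quad(1\le t\le m).
\end{equation}

\emph{Upper bound.} Fix $\eta>0$ so small that $W_t^\pm=D_t^\pm-\eta\|Z_t\|$ have positive means. If $\hat m>m$ and $\eta_n\le\eta$, then
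\[
\sum_{m<t\le\hat m}W_t^+\le\sum_{m<t\le\hat m}D_{n,t}\le0 .
\]
By stationarity, for every $M>0$,
\[
\limsup_n\Pb(\hat m>m+M)\le\Pb\Big(\sum_{t=1}^lW_t^+\le0\ \text{ for some }l>M\Big).
\]
These sums tend to $+\infty$ almost surely by the ergodic theorem, so the right side tends to $0$ as $M\to\infty$. Likewise, $\hat m<m$ and $\eta_n\le\eta$ imply $\sum_{\hat m<t\le m}W_t^-\le0$, and the same bound holds for $\Pb(\hat m<m-M)$ with $W_{-t}^-$ in place of $W_t^+$. Hence $\hat m-m=\OP(1)$.

\emph{Lower bound.} If $\hat m=m$, then $D_{n,m+1}\ge0$. By (\ref{approx}) and stationarity,
\[
\limsup_n\Pb(\hat m=m)\le\inf_{\eta>0}\Pb\big(D_1^++\eta\|Z_1\|\ge0\big)=\Pb(D_1^+\ge0).
\]
The pair $(\nu_1+X_1\Delta,\nu_1)$ has a positive density on $\R^2$, and the set $\{(x,y):\rho(x)<\rho(y)\}$ is open and nonempty. So the last probability is less than $1$.

If $\hat m\ne m$, then $n|\hat\pi_n-\pi^0|\ge\operatorname{dist}(n\pi^0,\Z)$. For at least one of any two consecutive values of $n$, this distance is at least $\frac12\min(\pi^0,1-\pi^0)$. Thus $n(\hat\pi_n-\pi^0)$ does not tend to $0$ in probability.
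\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Let $T_1=\{1,\dots,m\}$ and $T_2=\{m+1,\dots,n\}$. For $a\in\R$ and $b=(b_1,b_2)\in\R^{2d}$, put
\[
F_n(a,b)=\frac1n\sum_{j=1}^2\sum_{t\in T_j}\rho\big((1+a)\nu_t+X_tb_j\big).
\]
Set $a_n=\sigma_0/\hat\sigma_n-1$ and $b_n=(\beta_1^0-\hat\beta_{1n},\,\beta_2^0-\hat\beta_{2n})/\hat\sigma_n$. By Theorem \ref{T1}, $\delta_n:=\|(a_n,b_n)\|\to0$ almost surely. It suffices to show that $\delta_n=\OP(v_n)$.

We have $F_n(a_n,0)=Q_n(\xi^0,\hat\sigma_n)$. The sums defining $F_n(a_n,b_n)$ and $Q_n(\hat\xi_n,\hat\sigma_n)$ differ in at most $|\hat m-m|$ terms, and $0\le\rho\le1$. So (\ref{basic}) and Theorem \ref{T2} give
\begin{equation}\label{two}
F_n(a_n,b_n)=K+\OP(n^{-1}),\qquad F_n(a_n,0)\ge K .
\end{equation}

We expand $F_n$ at the origin. By Lemma \ref{L3}, $F_n(0,0)-K$ and $\nabla_bF_n(0,0)$ are $\OP(v_n)$. By the ergodic theorem, $\partial_aF_n(0,0)\to\lambda$ and the Hessian at the origin converges. Its mixed $(a,b)$ block tends to $0$, since $X_1$ is centred and independent of $\nu_1$. By (\ref{lambda}), its $(b,b)$ block tends to the positive definite matrix
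\[
B=\lambda\operatorname{diag}\big(\pi^0\Gamma(0),\,(1-\pi^0)\Gamma(0)\big).
\]
By (S), the remainders after the second-order terms, at $(a_n,b_n)$ and at $(a_n,0)$, are at most $C\delta_n^3\,n^{-1}\sum_{t=1}^n\|Z_t\|^3=\oP(1)\delta_n^2$. Therefore
\begin{align*}
F_n(a_n,b_n)-F_n(0,0)&=\lambda a_n+\oP(1)\delta_n,\\
F_n(a_n,b_n)-F_n(a_n,0)&=\tfrac12b_n^TBb_n+\OP(v_n)\delta_n+\oP(1)\delta_n^2 .
\end{align*}
Inserting (\ref{two}), we obtain
\begin{align}
\lambda a_n&=K-F_n(0,0)+\OP(n^{-1})+\oP(1)\delta_n,\label{a}\\
\|b_n\|^2&\le\OP(n^{-1})+\OP(v_n)\delta_n+\oP(1)\delta_n^2.\label{b}
\end{align}
Square (\ref{a}), divide by $\lambda^2$, add (\ref{b}) and use $n^{-1}=O(v_n^2)$. This yields
\[
(1-\oP(1))\,\delta_n^2\le\OP(v_n)\delta_n+\OP(v_n^2),
\]
and so $\delta_n=\OP(v_n)$.

Now assume (\ref{LM}). For $t\ge1$, the summand in $v_n^2$ is at most $t^{-2k}\ell(t)$, where $\ell=L^2+L$ is slowly varying. If $k\le1/2$, Karamata's theorem \cite[Section 1.5]{BGT} says that $\sum_{t=1}^nt^{-2k}\ell(t)$ is regularly varying of index $1-2k$. This gives the stated bound on $v_n$.

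If $k>1/2$, the series converges. Then $v_n=O(n^{-1/2})$, and (\ref{a}) becomes
\[
\lambda\sqrt n\,a_n=-n^{-1/2}\sum_{t=1}^n\big(\rho(\nu_t)-K\big)+\oP(1).
\]
The theorem of Breuer and Major \cite{BM} states that if $\sum_t\gamma(t)^2<\infty$ and $f(\nu_1)$ is centred, square integrable and of Hermite rank $2$, then $n^{-1/2}\sum_{t=1}^nf(\nu_t)$ is asymptotically normal with variance $\sum_{t\in\Z}\E[f(\nu_0)f(\nu_t)]$. For the even function $f=\rho-K$, each term of this series is nonnegative by (\ref{mehler}) below, and the term $t=0$ is positive. Since $\hat\sigma_n-\sigma_0=-\hat\sigma_na_n$, the nondegenerate normal limit follows.

The estimators computed at $\pi=\pi^0$ are consistent by Corollary \ref{C1}. By (\ref{key}), they satisfy (\ref{two}) with no error term. The same proof therefore applies to them.
\end{proof}

\section{Lemmas}

Theorems \ref{T1} and \ref{T2} use only the first two lemmas. The first is a variant of the standard uniform law of large numbers, and the ergodicity statement in it is classical \cite{M}.

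\begin{lemma}\label{L1}
Under (R) and (A), the sequence $(Z_t)$ is ergodic. On an event of probability one,
\[
\frac1n\sum_{x_n<t/n\le y_n}\rho(Z_tw_n)\longrightarrow(y-x)\,\E[\rho(Z_1w)]
\]
for all sequences with $0\le x_n\le y_n\le1$, $x_n\to x$, $y_n\to y$ and $w_n\to w$ in $\R^{d+1}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{L1}]
Fix $l$ and let $V_t=(Z_{t-l},\dots,Z_{t+l})$. The pair $(V_0,V_t)$ is Gaussian and its cross-covariance tends to $0$, so it converges in law to a pair of independent copies of $V_0$. Thus $\operatorname{Cov}(f(V_0),g(V_t))\to0$ for bounded continuous $f$ and $g$. As $l$ varies, such functions are dense in the $L^2$ space of the process. Hence $(Z_t)$ is mixing, and so ergodic.

Take the event on which Birkhoff's ergodic theorem holds for $\|Z_t\|$ and for all $\rho(Z_tq)$ with $q\in\mathbb Q^{d+1}$. If a sequence of partial sums satisfies $S_l/l\to\mu$, then $(S_{[ny_n]}-S_{[nx_n]})/n\to(y-x)\mu$. This proves the claim when $w_n=w=q$ is rational. In general, replacing $w_n$ and $w$ by $q$ changes the left side by at most $C\|w_n-q\|\,n^{-1}\sum_{t=1}^n\|Z_t\|$, and the right side by at most $C\|w-q\|\,\E\|Z_1\|$. Let $n\to\infty$ and then $q\to w$.
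\end{proof}

\begin{lemma}\label{L2}
Under (R), the function $G$ is continuous and strictly increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{L2}]
Continuity follows from dominated convergence. If $0\le u<v$, then $\rho(ux)\le\rho(vx)$ for all $x$. Since $\rho$ is continuous and $\nu_1$ has a positive density, $G(u)=G(v)$ would force equality for all $x$. Then $\rho(x)=\rho((u/v)^jx)\to\rho(0)=0$ as $j\to\infty$, so $\rho$ would vanish identically.
\end{proof}

\begin{lemma}\label{L3}
Under (R), (A) and (S), for every $T\subset\{1,\dots,n\}$,
\[
\E\Big[\Big(\frac1n\sum_{t\in T}(\rho(\nu_t)-K)\Big)^2\Big]+\E\Big[\Big\|\frac1n\sum_{t\in T}\psi(\nu_t)X_t\Big\|^2\Big]\le Cv_n^2 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{L3}]
For a function with Hermite expansion $f=\sum_qc_qH_q$, Mehler's formula reads
\begin{equation}\label{mehler}
\E[f(\nu_0)f(\nu_t)]=\sum_{q\ge0}q!\,c_q^2\,\big(\gamma(t)/\sigma_0^2\big)^q .
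\end{equation}
The function $\rho-K$ is even and centred, so $c_0=c_1=0$ and its covariance at lag $t$ is at most $C\gamma(t)^2$ in modulus. The function $\psi$ is odd and bounded, so $c_0=0$. By independence,
\[
\big|\E[\psi(\nu_0)\psi(\nu_t)X_0X_t^T]\big|\le C|\gamma(t)|\,\|\Gamma(t)\|.
\]
Expand the two squares, and note that each lag in $\{0,\dots,n-1\}$ occurs at most $2n$ times.
\end{proof}

\end{document}
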